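# Gradient Flow Learns to Extrapolate: Wide Bilinear Transduction on Almost Periodic Lattice Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear transduction predicts at an out-of-support point $x$ through an inner product $\langle f(x-x'),g(x')\rangle$, where $x'$ is a training point. Existing guarantees rely on limiting the dimension of the embeddings. For wide embeddings, minimizing the training loss places no constraint on out-of-support predictions. We prove that the training dynamics can supply this constraint. We study lookup-table embeddings of full width on a lattice window, trained by unregularized, early-stopped gradient flow from a small orthogonal initialization. When the labels are close to a trigonometric polynomial and the window is polynomially large, the predictor extrapolates without knowing the frequencies, with no lower bound on their amplitudes. For every bounded stationary ergodic target, as the window grows and then the initialization shrinks, the test risk at an explicit stopping time tends to the mass of the target's continuous spectrum. In this limit the method therefore succeeds exactly on targets with pure point spectrum. Both results follow from a theorem on completing matrices of arbitrary rank with entire blocks missing, when the observed blocks are well connected and the true features are uncorrelated within each group of rows or columns.

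## 1 Introduction

An overparameterized model has many ways to fit its training data, and they can disagree arbitrarily outside the training support. Netanyahu et al. (2023) proposed *bilinear transduction* as a way to make such models extrapolate. A query $x$ is written as an anchor $x'$ from the training set plus a difference $\Delta x$, and the prediction is $\langle f(\Delta x),g(x')\rangle$. The anchor and the difference can each be familiar even when their sum is new. Extrapolation then amounts to completing a matrix in which a large region is never observed.

Their guarantee assumes that this matrix has rank equal to the embedding dimension, with a lower bound on its smallest singular value. That hypothesis does not explain their experiments. The sawtooth, on which the method succeeds, has infinitely many harmonics, while the degree-eight polynomial, on which it struggles, has rank nine. Moreover, sufficiently wide embeddings can fit the data and take any values in the unobserved region. An explanation of the overparameterized method must therefore involve the optimizer. The authors also ask for a classification of the problems on which their approach applies.

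We address both matters for lookup-table embeddings of full width, trained by early-stopped gradient flow from a small orthogonal initialization. We show that:

1. Gradient flow completes a matrix of any rank from a well-connected pattern of adequately sampled blocks, provided the true features are uncorrelated, with comparable variances, on the groups of rows and columns (Theorem 1).
2. On a large lattice window, oscillations at distinct frequencies automatically have this structure. Bilinear transduction thus extrapolates targets close to trigonometric polynomials (Theorem 2).
3. Among bounded stationary ergodic targets, in the limit of large windows and then small initialization, the method extrapolates precisely those with pure point spectrum, that is, the almost periodic ones (Theorem 3).

The main obstacle is that a missing block rules out restricted isometry, even for incoherent rank-one matrices. Spurious directions generated by a strong component can then grow faster than a weak true component. We show that the flow nevertheless splits, up to a controlled error, into independent problems with positive rank-one targets. Each of these is solved using positivity.

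## 2 Setup

**Notation.** Let $U$ (rows) and $V$ (columns) be finite sets, each with its uniform probability measure, and let $S=U\sqcup V$. Integrals refer to these measures. A kernel $K$ on $S\times S$ acts on $L^2(S)$ by integration. We write $\|K\|$ for its Hilbert–Schmidt norm, $\|K\|_{\rm op}$ for its operator norm, $K^j$ for operator powers, and $\circ$ for entrywise products. We set $(a\otimes b)(s,s')=a(s)b(s')$. A kernel on $U\times V$ is extended symmetrically to $S\times S$, with value zero on $U\times U$ and $V\times V$.

**Gradient flow.** Labels $Y(u,v)\in[-1,1]$ are given on $\Omega\subset U\times V$. The parameters are free vectors $f(u),g(v)\in\mathbb R^p$, with $p\ge |U|+|V|$. Put $N=\sqrt{|U||V|}$, and let $\rho\in(0,1]$ be a sampling rate. We run Euclidean gradient flow on

$$\mathcal L(f,g)=\frac1{2\rho N}\sum_{(u,v)\in\Omega}\big(\langle f(u),g(v)\rangle-Y(u,v)\big)^2. \tag{2.1}$$

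Initially all $|U|+|V|$ vectors are mutually orthogonal, with squared length $\alpha^2N$. The prediction at time $t$ is $W_t(u,v)=\langle f_t(u),g_t(v)\rangle$. We write $m=\mathbf 1_\Omega/\rho$.

**Transduction.** The window is $\mathcal X=\{1,\dots,L\}^d$, with labels $y:\mathcal X\to[-1,1]$. The training set $V$ contains each point of $\mathcal X$ independently with probability $\rho$. Fix $\theta\in[0,1/2]$ and let

$$U=\{u\in\mathbb Z^d:\|u\|_\infty<(1-\theta)L\},\qquad \Omega=\{(u,v)\in U\times V:u\neq0,\ u+v\in V\},$$

with $Y(u,v)=y(u+v)$. For $\theta=0$, (2.1) is the loss of Netanyahu et al. (2023, Algorithm 1), up to a constant factor. Taking $\theta>0$ discards the longest differences, which are rarely observed.

**Out-of-support risk.** Fix a closed box $\mathcal K\subset(-1+\theta,2-\theta)^d$ with nonempty interior. It may be disjoint from $[0,1]^d$. Draw $x$ uniformly from $\mathbb Z^d\cap L\mathcal K$, and draw an anchor $x'$ uniformly from $\{x'\in V:x-x'\in U\}$. The risk against a target $h$ is

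$$\mathcal R_t(h)=\mathbb E_{x,x'}\big(W_t(x-x',x')-h(x)\big)^2.$$

## 3 Conditions and Guarantees for Extrapolation by Gradient Flow

### 3.1 Gradient flow for out-of-combination learning

Partition each of $U$ and $V$ into any number of *cells*. Let $\bar m:U\times V\to[0,1]$ be constant on products of cells, and set $\deg(u)=\int\bar m(u,v)\,dv$. This kernel describes which combinations occur in training. Fix $\kappa\ge1$.

**Assumption 3.1 (Connected coverage).** For some integer $1\le\nu\le\kappa$, we have $\bar m^{2\nu}(v,v')\ge1/\kappa$ for all $v,v'\in V$.

For example, the $2\times2$ block pattern with one block missing satisfies this with $\nu=1$, provided the fully observed rows have mass at least $1/\kappa$. We call the pattern *regular* if, in addition, $\deg\ge1/\kappa$ on $U$.

**Assumption 3.2 (Uncorrelated features).** The target is $M(u,v)=\sum_{k=1}^r w_k(u)w_k(v)$ for functions $w_k:S\to\mathbb R$. There are $\sigma_k>0$ with $\sum_k\sigma_k^2\le1$ such that, on every cell, $w_jw_k$ has mean zero for $j\ne k$, and $w_k^2$ has mean in $[\sigma_k/\kappa,\kappa\sigma_k]$.

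**Assumption 3.3 (Sampling and noise).** We have $\rho\ge\alpha$, $\|m-\bar m\|_{\rm op}\le\eta$, and $\|m\circ Y-\bar m\circ M\|_{\rm op}\le\eta$.

The last assumption uses operator norms, so it allows subsampling and label noise of constant size.

**Theorem 1.** *There are $c,C,\alpha_0>0$, depending only on $\kappa$, with the following property. Suppose Assumptions 3.1–3.3 hold with $\alpha\le\alpha_0$ and $\eta\le\alpha^C$. Let $T=c\log^2(1/\alpha)$, or $T=\alpha^{-c}$ if the pattern is regular. Then for all $0<t\le T$ and $\tau\in(0,1]$,*

$$\iint_{U\times V}(W_t-M)^2\le C\sum_k\min\Big\{\sigma_k^2,\frac{\sigma_k\log(1/\alpha)}{\tau t}\Big\}+C\Pr_u[\deg(u)<\tau]+C\alpha^c.$$

The error is measured on the whole matrix, including the missing blocks. The constants do not depend on the rank, the smallest $\sigma_k$, the matrix size, or the number of cells.

### 3.2 Gradient flow for bilinear transduction

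For a function $e$ on $\mathcal X$, define

$$\|e\|_{\mathcal F}=\sup_\omega\Big|L^{-d}\sum_{x\in\mathcal X}e(x)e^{-i\langle\omega,x\rangle}\Big|.$$

This norm is at most the root mean square of $e$. It also tends to zero for bounded independent centered noise.

**Theorem 2.** *There are $c,C,\alpha_0>0$, depending only on $d,\theta,\mathcal K$, with the following property. Let $q(x)=\sum_{k=1}^r\hat q_ke^{i\langle\omega_k,x\rangle}$ be real-valued, with $\sum_k|\hat q_k|^2\le1$. Let its frequencies be at pairwise $\ell^\infty$ distance at least $\delta\in(0,1]$ modulo $2\pi$. Suppose*

$$\alpha\le\alpha_0,\qquad\rho\ge\alpha,\qquad\|y-q\|_{\mathcal F}\le\alpha^C,\qquad L\ge\Big(\frac{r+1}{\delta\alpha}\Big)^C.$$

*Then the following holds with probability at least $1-1/L$ over the training set.*

*(a) If $\theta>0$, then for $0<t\le\alpha^{-c}$,*

$$\mathcal R_t(q)\le C\sum_k\min\Big\{|\hat q_k|^2,\frac{|\hat q_k|\log(1/\alpha)}{t}\Big\}+C\alpha^c.$$

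*(b) If $\theta=0$, then for $0<t\le c\log^2(1/\alpha)$ and $\tau\in(0,1]$,*

$$\mathcal R_t(q)\le C\sum_k\min\Big\{|\hat q_k|^2,\frac{|\hat q_k|\log(1/\alpha)}{\tau t}\Big\}+C\tau^{1/d}+C\alpha^c.$$

The algorithm has no access to $q$, and its tables encode neither smoothness nor periodicity. It uses the structure of $\mathbb Z^d$ only to form differences.

## 4 Analyzing Extrapolation on Analytical Problems

**Which targets does the method extrapolate?** Let $(h(x))_{x\in\mathbb Z^d}$ be a stationary ergodic field with values in $[-1,1]$. Its spectral measure $F$ is defined by $\mathbb E[h(0)h(x)]=\int e^{i\langle\omega,x\rangle}dF(\omega)$. Let $F_{\rm cont}$ be the total mass of its non-atomic part.

**Theorem 3.** *Fix $\rho\in(0,1]$, $\theta\in[0,1/2]$ and $\mathcal K$. Given $h$, let the labels $y(x)\in[-1,1]$ be independent with means $h(x)$, and sample the training set independently of $(h,y)$. Stop the flow at $t=\log^{3/2}(1/\alpha)$. Then for every $\varepsilon>0$,*

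$$\lim_{\alpha\to0}\ \limsup_{L\to\infty}\ \Pr\big[\,|\mathcal R_t(h)-F_{\rm cont}|>\varepsilon\,\big]=0.$$

The limiting risk vanishes if and only if $F$ is purely atomic. Randomly shifted periodic functions, mixtures of incommensurate periods, and Sturmian sequences are all extrapolated. For a target with purely continuous spectrum, such as the $\pm1$ Thue–Morse process, the limiting risk equals that of the zero predictor.

**How large a window does an unknown period require?** Let $y=h$, where $|h|\le1$ and $h$ is invariant under a sublattice of index $P$. Take $q=h$. Then $r\le P$, we may take $\delta=1/P$, and $\sum_k|\hat q_k|\le\sqrt P$. Fix $\theta>0$ and $\varepsilon\le1/2$. Theorem 2(a), with $\alpha=(\varepsilon/P)^{C'}$, $\rho\ge\alpha$ and $t=\alpha^{-c}$, gives risk at most $\varepsilon$ once $L\ge(P/\varepsilon)^{C''}$.

**Could a fixed kernel do the same?** Take $h(x)=\cos(\langle\omega,x\rangle+\psi)$ with $\omega$ and $\psi$ independent and uniform. Values at distinct points are uncorrelated. Every predictor that is linear in the labels therefore has average risk at least $1/2$ outside the window. The nonlinearity of the training dynamics is essential to Theorem 2.

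## 5 Related Work

The transductive reparameterization and its connection to block matrix completion are due to Netanyahu et al. (2023). Simchowitz, Gupta and Zhang (2023) allow gradual spectral decay, using rank-limited empirical risk minimizers whose conditioning is assumed or is enforced by a second stage. Their covariance condition permits shifts that Assumption 3.2 excludes, but they do not analyze an optimizer. The extension to action distributions by Jung et al. (2026) retains a well-conditioned low-rank hypothesis. Gillard and Usevich (2018) study forecasting by explicit nuclear norm minimization over Hankel matrices.

Implicit regularization in matrix factorization was put forward by Gunasekar et al. (2017). Recovery from small initialization is known under restricted isometry (Li, Ma and Zhang, 2018; Stöger and Soltanolkotabi, 2021) and under uniformly random sampling (Ma and Fattahi, 2024). Those results allow narrower models and far fewer observations than ours, but exclude missing blocks. Bai, Zhao and Zhang (2024) observe that connected observation patterns favor low rank, and obtain minimum rank under a condition on the trajectory. Theorem 1 places conditions only on the data and the initialization.

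Several proof ideas have precedents. Decoupling into singular modes is classical for fully observed linear networks (Saxe, McClelland and Ganguli, 2014). Comparing a flow from small initialization with a rank-one trajectory appears in Li, Luo and Lyu (2021). We use the balancedness law (Du, Hu and Lee, 2018), and we pair a spectral bound on the mask with a factorization norm, as do Heiman, Schechtman and Shraibman (2014). The passage from Theorem 2 to Theorem 3 uses the standard van der Corput proof of the uniform Wiener–Wintner theorem.

## 6 Discussion

For wide tables on a lattice, gradient flow selects an extrapolating solution from among fits that are otherwise arbitrary off the support. The analysis has limitations. It does not cover multilayer embeddings, narrow widths, or training for unlimited time. The exponents are not optimized, and our polynomial rates require $\theta>0$. Linear trends, which Netanyahu et al. also extrapolate empirically, give features whose correlations change from cell to cell. Determining which such changes gradient flow tolerates is a natural next question.

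## References

- Z. Bai, J. Zhao, Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. NeurIPS, 2024.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- J. Gillard, K. Usevich. Structured low-rank matrix completion for forecasting in time series analysis. arXiv:1802.08242, 2018.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- E. Heiman, G. Schechtman, A. Shraibman. Deterministic algorithms for matrix completion. Random Structures & Algorithms, 2014.
- W. Jung et al. Bilinear flow policy: distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765, 2026.
- Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
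- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756, 2024.
- A. Netanyahu, A. Gupta, M. Simchowitz, K. Zhang, P. Agrawal. Learning to extrapolate: a transductive approach. ICLR, 2023.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. COLT, 2023.
- D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

## Appendix A: Theoretical Results

The proofs proceed in four stages.

- Appendix A.1 analyzes a flow of width one with a positive rank-one target.
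- Appendix A.2 shows that a wide flow with the same target follows it.
- Appendix A.3 reduces the general flow to these problems and proves Theorem 1.
- Appendices A.4 and A.5 prove Theorems 2 and 3.

In A.1–A.3, the constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

### A.1 Positive rank-one flow

Let $\mathcal C\subset L^2(S)$ be the space of functions constant on cells. In A.1 and A.2 all operators act on $\mathcal C$. Fix a positive $b\in\mathcal C$ with $b^2\in[1/\kappa,\kappa]$. Set $A=\bar m\circ(b\otimes b)$ and $\lambda=\|A\|_{\rm op}$. By the Perron–Frobenius theorem, $A\phi=\lambda\phi$ for some unit vector $\phi\ge0$.

**Lemma A.1.** *We have $\lambda\asymp1$, $\phi\asymp1$ on $V$, and $\phi\asymp\deg$ on $U$. For some $\gamma=\gamma(\kappa)\in(0,1/2]$, every eigenvalue of $A$ on $\phi^\perp$ is at most $(1-\gamma)\lambda$.*

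*Proof.* Assumption 3.1 gives $A^{2\nu}\asymp1$ on $V\times V$, so $\lambda\asymp1$. Since $A$ is bipartite, $\int_V\phi^2=1/2$. The relation $\lambda^{2\nu}\phi(v)\asymp\int_V\phi$ now gives $\phi\asymp1$ on $V$. The equation $A\phi=\lambda\phi$ gives the claim on $U$.

For small $c$, the symmetric kernel $A^{2\nu}-c\,\phi\otimes\phi$ on $V\times V$ is nonnegative. It has the positive eigenfunction $\phi|_V$, so its norm is the corresponding eigenvalue $\lambda^{2\nu}-c/2$. It agrees with $A^{2\nu}$ on the orthogonal complement of $\phi|_V$. Hence all singular values of the $U\times V$ block of $A$, after the first, are at most $(1-\gamma)\lambda$. The nonzero eigenvalues of $A$ are the nonzero singular values of this block and their negatives. ∎

**Lemma A.2.** *Let $0<\epsilon<1$ and $t_0=\lambda^{-1}\log(1/\epsilon)$. Let $z$ solve*

$$\dot z=Qz,\qquad Q=\bar m\circ(b\otimes b-z\otimes z),\qquad z(0)=\epsilon\phi.$$

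*Then $0\le z\le C$ at all times, and*

$$\int_0^t\|Q\|_{\rm op}\le\log(1/\epsilon)+C+C\sqrt t. \tag{A.1}$$

*The term $C\sqrt t$ can be omitted for a regular pattern. For $t>t_0$,*

$$\iint_{U\times V}\deg(u)\,(z\otimes z-b\otimes b)^2\le\frac C{t-t_0}. \tag{A.2}$$

*Proof.* **Growth.** The equation reads $\dot z=Az-(\bar m z^2)z$, where $\bar m z^2$ is the operator $\bar m$ applied to $z^2$. It preserves nonnegativity, and $0\le\bar m z^2\le\|z\|^2$. Since $e^{tA}$ preserves order, we have $z\le\epsilon e^{\lambda t}\phi$. Consequently $\dot z\ge Az-\epsilon^2e^{2\lambda t}z$, and

$$e^{-1/(2\lambda)}\phi\le z(t_0)\le\phi.$$

Also $\|Q\|_{\rm op}\le\lambda+\epsilon^2e^{2\lambda t}$, whose integral over $[0,t_0]$ is at most $\log(1/\epsilon)+C$.

**Decay of the loss.** From now on $t\ge t_0$. Put $\xi=z/b$, and use primes for evaluation at $s'$. Then

$$\dot\xi(s)=\int\bar m(s,s')\,b'^2(1-\xi\xi')\xi'\,ds'. \tag{A.3}$$

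For a suitable constant $C_1$, the closed convex set

$$\{0\le\xi\le C_1\text{ on }U,\quad \xi\ge1/C_1\text{ on }V\}$$

contains $\xi(t_0)$. On each of its faces, the vector field (A.3) points inward or is tangent. The set is therefore invariant.

Define

$$\Lambda=\iint\bar m\,(b\otimes b-z\otimes z)^2,\qquad\Phi=\frac13\int b^2(\xi-1)^2(\xi+2)\ge0.$$

We have $\dot\Phi=\int b^2(\xi^2-1)\dot\xi$. Symmetrizing in $s,s'$ gives

$$\dot\Phi=-\frac12\iint\bar m\,b^2b'^2(1-\xi\xi')^2(\xi+\xi')\le-c\Lambda. \tag{A.4}$$

Since $\Phi(t_0)\le C$, we get $\int_{t_0}^\infty\Lambda\le C$ and $\int\xi^2\le C$. The loss $\Lambda$ is nonincreasing, because $z$ is the gradient flow of $\Lambda/4$. Thus $\Lambda(t)\le C/(t-t_0)$. As $\|Q\|_{\rm op}^2\le\Lambda$, Cauchy–Schwarz proves (A.1).

**Pointwise bounds.** By (A.3), $\dot\xi(u)\ge c\deg(u)-C\xi(u)$. Together with the value at $t_0$, this gives $\xi(u)\ge c\deg(u)$. It follows that

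$$\dot\xi(v)\le C-c\,\xi(v)\int\bar m(u,v)\deg(u)^2\,du.$$

The last integral is at least $(\bar m^2\mathbf 1_V)(v)^2\ge(\bar m^{2\nu}\mathbf 1_V)(v)^2\ge\kappa^{-2}$. Hence $\xi\le C$ on $V$ as well.

**Extrapolation.** Let $\zeta=\xi$ on $U$ and $\zeta=1/\xi$ on $V$. On $U\times V$,

$$|z(u)z(v)-b(u)b(v)|\asymp|\zeta(u)-\zeta(v)|.$$

Expand $\bar m^{2\nu}$ as an integral over paths, apply Cauchy–Schwarz along each path, and use $\bar m\le1$. This yields

$$\frac1\kappa\iint_{V\times V}(\zeta-\zeta')^2\le(2\nu)^2\iint_{U\times V}\bar m\,(\zeta-\zeta')^2\le C\Lambda.$$

Let $a=\int_V\zeta\asymp1$. Comparing $\zeta(u)$ with $a$ through the neighbors of $u$, we obtain

$$\int_V(\zeta-a)^2+\int_U\deg\cdot(\zeta-a)^2\le C\Lambda. \tag{A.5}$$

This proves (A.2).

**Regular patterns.** Fix a time $t$ and its value of $a$. Replace $b$ by $ab$ on $U$ and by $b/a$ on $V$. The flow is unchanged, and the new function $\Phi$ still satisfies (A.4). By (A.5) and regularity, it also satisfies $\Phi(t)\le C\Lambda(t)$. Hence $\int_t^\infty\Lambda\le C\Lambda(t)$ for every $t\ge t_0$, which implies $\int_t^\infty\Lambda\le Ce^{-c(t-t_0)}$. Cauchy–Schwarz on unit intervals gives $\int_{t_0}^\infty\sqrt\Lambda\le C$. ∎

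### A.2 Wide flow with a rank-one target

**Lemma A.3.** *There is $c_1=c_1(\kappa)>0$ such that the following holds for all $\beta>0$ sufficiently small in terms of $\kappa$. Let $T'\le c_1\log^2(1/\beta)$, or $T'\le\beta^{-c_1}$ for a regular pattern. Suppose that on $[0,T']$,*

$$\dot Z=RZ,\qquad R=\bar m\circ(b\otimes b-ZZ^*)+E,\qquad Z(0)=\beta I,\qquad\|E\|\le\beta^{3/4}.$$

*Then $\|Z\|_{\rm op}\le C$ and $\int_0^{T'}\|R\|_{\rm op}\le C\log(1/\beta)$. For $0<t\le T'$ and $\tau\in(0,1]$,*

$$\iint_{U\times V}(ZZ^*-b\otimes b)^2\le C\min\Big\{1,\frac{\log(1/\beta)}{\tau t}\Big\}+C\Pr[\deg<\tau]+C\beta^c.$$

*Proof.* Put $\epsilon=\beta^{\gamma/3}$, so that $\epsilon^3\ge\beta^{1/2}$. Let $\varrho(t)=\beta e^{\lambda t}$, and define $t_1$ by $\varrho(t_1)=\epsilon$. We use the inequality

$$|e^{ta}-1|\le|a|e^{t\lambda'}/\lambda'\qquad(a\le\lambda',\ \lambda'>0), \tag{A.6}$$

which follows from $e^{ta}-1=a\int_0^te^{t'a}dt'$.

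**Alignment.** Consider $t\le t_1$. As long as $\|Z-\beta e^{tA}\|\le\varrho$, we have $\|Z\|_{\rm op}\le2\varrho$ and, by (A.6), $\|Z-\beta I\|\le C\varrho$. Since $\bar m\circ I=0$,

$$\|\bar m\circ ZZ^*\|\le\|ZZ^*-\beta^2I\|\le C\varrho^2.$$

Duhamel's formula gives $\|Z-\beta e^{tA}\|\le C\varrho^3+2\beta^{3/4}t\varrho<\varrho$. These bounds therefore persist up to $\min\{t_1,T'\}$. If $T'\le t_1$, they prove the lemma. Otherwise, apply (A.6) on $\phi^\perp$ with $\lambda'=(1-\gamma)\lambda$ to obtain

$$\|Z(t_1)-\beta I-\epsilon\,\phi\otimes\phi\|\le C\epsilon^3+C\beta^\gamma\le C\epsilon^3.$$

**Tracking.** Let $z$ be as in Lemma A.2. Set $B(t)=z(t)\otimes\phi$ and $D(t)=Z(t_1+t)-\beta I-B(t)$. Write $G(X)=(\bar m\circ(b\otimes b-XX^*))X$, so that $\dot B=G(B)$. While $\|D\|\le\epsilon$,

$$\|\dot D-G(B+D)+G(B)\|\le C\beta^{3/4}.$$

With $D_1=BD^*+DB^*$ and $D_2=DD^*$,

$$\langle G(B+D)-G(B),D\rangle=\langle QD,D\rangle-\langle\bar m\circ(D_1+D_2),D_1/2+D_2\rangle.$$

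The scalar inequality $(a+a')(a/2+a')\ge-a'^2/8$ bounds this by $\|Q\|_{\rm op}\|D\|^2+\|D\|^4/8$.

Choose $c_1$ so small that $T'\le1/\epsilon$ and, by (A.1), $\exp\int_0^{T'}\|Q\|_{\rm op}\le C\epsilon^{-3/2}$. Grönwall's inequality gives

$$\|D\|\le C\epsilon^{-3/2}(\epsilon^3+\beta^{3/4}T')\le C\epsilon^{3/2}<\epsilon.$$

Thus the bound on $D$ persists, and $ZZ^*(t_1+t)$ is within $C\epsilon$ of $z(t)\otimes z(t)$ in $L^2(U\times V)$. The bounds on $Z$ and $R$ follow.

The prediction error is always at most $C$, which suffices for $t\le2\lambda^{-1}\log(1/\beta)$. At later times $t-t_1-t_0\ge t/2$. We then apply (A.2) on rows with $\deg\ge\tau$, and the bound $z\le C$ on the remaining rows. ∎

### A.3 Proof of Theorem 1

Take $c$ and then $\alpha_0$ small enough that $1\le T\le\alpha^{-1/10}$.

Multiply each $f(u)$ by $(|U|/|V|)^{1/4}$, and divide each $g(v)$ by the same number. This does not change the predictions. The vectors remain in their initial span. Identifying that span isometrically with $L^2(S)$, they form the rows of an operator $Z$ satisfying

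$$\dot Z=RZ,\qquad R=m\circ(Y-W),\qquad W=ZZ^*,\qquad Z(0)=\alpha I.$$

We compare this flow with the *reference system*

$$\dot{\bar Z}=\bar R\bar Z,\qquad\dot{\bar\Psi}=\bar R,\qquad\bar R=\bar m\circ(M-\bar Z\bar Z^*)-\mu\circ\bar\Psi, \tag{A.7}$$

started at $(\alpha I,0)$. Here $\mu=2\alpha^2(1/\rho-\bar m)$ on $U\times V$, so $0\le\mu\le2\alpha$. The last term accounts for slow memorization of individual entries.

**Step 1: The reference system decouples.** Let $b_k\in\mathcal C$ be the cellwise root mean square of $w_k$. By Assumption 3.2, multiplication by $w_k/b_k$ maps $\mathcal C$ isometrically onto a subspace $\mathcal H_k$, and these subspaces are mutually orthogonal. Let $\mathcal H_0$ be the complement of their sum, and let $\Pi_k$ be the projection onto $\mathcal H_k$.

Every $\Pi_k$ commutes with multiplication by the indicator of a cell. For a kernel $n$ that is constant on products of cells $\mathsf a,\mathsf b$, we have $n\circ K=\sum_{\mathsf a,\mathsf b}n(\mathsf a,\mathsf b)\mathbf 1_{\mathsf a}K\mathbf 1_{\mathsf b}$. Therefore

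$$n\circ(\Pi_jK\Pi_k)=\Pi_j(n\circ K)\Pi_k. \tag{A.8}$$

It follows that (A.7) is block diagonal. On $\mathcal H_0$ it is stationary, with residual $R_0=0$. On $\mathcal H_k$ it is a copy $(Z_k,\Psi_k,R_k)$ of the same system on $\mathcal C$, with target $b_k\otimes b_k$.

The kernel $R_k$ vanishes wherever $\bar m$ does. With $W_k=Z_kZ_k^*$, we have $\dot R_k=-\bar m\circ(R_kW_k+W_kR_k)-\mu\circ R_k$. Hence

$$\frac d{dt}\iint_{\bar m>0}\frac{R_k(s,s')^2}{\bar m(s,s')}\le-4\operatorname{tr}(R_kW_kR_k)\le0.$$

Thus $\|R_k\|\le C\sigma_k$, the solution exists for all time, and $\|\Psi_k\|\le C\sigma_kT$ on $[0,T]$. There are two cases.

- Suppose $\sigma_k<1/T$. Then $\int_0^T\|R_k\|\le C$, so $\|Z_k\|_{\rm op}\le C\alpha$ and $\|W_k-\alpha^2I\|\le C\alpha^2T\sigma_k$. This block has squared error at most $C\sigma_k^2$, and $\sigma_k^2\le\sigma_k/t$.
- Suppose $\sigma_k\ge1/T$. Divide $Z_k$ and $b_k$ by $\sqrt{\sigma_k}$, and use the time variable $\sigma_kt$. Lemma A.3 applies with $\beta=\alpha/\sqrt{\sigma_k}\in[\alpha,\sqrt\alpha]$ and $\|E\|\le C\alpha T\le\beta^{3/4}$. Its condition on the horizon holds for $c\le c_1/4$.

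The errors of different blocks are orthogonal. Summing them shows that $\bar Z\bar Z^*$ satisfies the bound of Theorem 1. We have also shown that

$$\|\bar Z\|_{\rm op}\le C,\qquad\|\bar\Psi\|\le CT,\qquad\max_k\int_0^T\|R_k\|_{\rm op}\le C\log(1/\alpha). \tag{A.9}$$

**Step 2: Entrywise bounds for the actual flow.** Let $J$ equal $1$ on $L^2(U)$ and $-1$ on $L^2(V)$. Since $JR=-RJ$, the quantity $Z^*JZ=\alpha^2J$ is conserved. As $Z$ is square, also $ZJZ^*=\alpha^2J$. Consequently

$$W\pm\alpha^2J=Z(I\pm J)Z^*\succeq0.$$

Let $K$ consist of the $U\times U$ and $V\times V$ blocks of $W-\alpha^2I$. The last display shows that $K\succeq0$.

Using the entrywise inequality $2(Y-W)W\le Y^2-(Y-W)^2$, we find

$$\frac d{dt}K(s,s)\le\frac1\rho-\rho\|R(s,\cdot)\|^2.$$

It follows that $|K(s,s')|\le T/\rho$ and $\int_0^T\|R(s,\cdot)\|^2dt\le T/\rho^2$ for all $s,s'$. Monotonicity of the loss gives $\|R\|\le\sqrt2/\rho$.

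From $\dot W=RW+WR$, on $U\times V$ we have

$$W=2\alpha^2\Psi+P,\qquad\Psi=\int_0^tR,\qquad P=\int_0^t(RK+KR).$$

The entry $P(u,v)$ is the inner product of $(R(u,\cdot),K(u,\cdot))$ and $(K(v,\cdot),R(v,\cdot))$ in $L^2([0,t]\times S)^2$. Both vectors have squared norm at most $2T^3/\rho^2$. Schur's inequality states that entrywise multiplication by a kernel $\langle a(u),a'(v)\rangle$ increases the operator norm by a factor of at most $\max\|a\|\max\|a'\|$. Thus

$$|P|\le2T^3/\rho^2,\qquad\|(m-\bar m)\circ P\|_{\rm op}\le2\eta T^3/\rho^2. \tag{A.10}$$

**Step 3: Removing the sampling noise.** Call a quantity *tame* if it is at most $C\alpha^{-C}$, and *negligible* if it is at most $C\eta\alpha^{-C}$, uniformly on $[0,T]$. The exponents here are absolute constants. Step 2 shows that $\|Z\|_{\rm op}$ is tame. Hence so is $\|Z-\alpha I\|\le\int\|R\|\|Z\|_{\rm op}$.

Put $E=m\circ(Y-P)-\bar m\circ(M-P)$. Then $\|E\|$ is tame, and $\|E\|_{\rm op}$ is negligible by Assumption 3.3 and (A.10). Since $\Psi$ is supported on $\Omega$ and its transpose,

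$$R=\bar m\circ(M-P)+E-(2\alpha^2/\rho)\Psi.$$

Define $\Psi''(0)=0$ and $\dot\Psi''=R''=E-(2\alpha^2/\rho)\Psi''$. Both $\Psi''$ and $R''$ have tame Hilbert–Schmidt norm and negligible operator norm. Set

$$Z'=Z-\alpha\Psi'',\qquad\Psi'=\Psi-\Psi'',\qquad R'=R-R''.$$

Write $\approx$ for equality up to a term of negligible Hilbert–Schmidt norm. Using $\|XX'\|\le\|X\|_{\rm op}\|X'\|$ and its transposed form, we obtain

$$\dot Z'=R'Z'+\alpha R'\Psi''+R''(Z-\alpha I)\approx R'Z',\qquad Z'Z'^*\approx W-2\alpha^2\Psi''. \tag{A.11}$$

In particular $Z'Z'^*\approx P+2\alpha^2\Psi'$ on $U\times V$. Therefore

$$\dot\Psi'=R'=\bar m\circ(M-P)-(2\alpha^2/\rho)\Psi'\approx\bar m\circ(M-Z'Z'^*)-\mu\circ\Psi'.$$

So $(Z',\Psi')$ solves (A.7), with the same initial condition, up to forcing terms of negligible size $\eta'$.

**Step 4: Polynomial stability.** Let $D=Z'-\bar Z$ and $\Theta=\Psi'-\bar\Psi$. The kernel $\Theta$ is symmetric. Use the norm $|(D,\Theta)|^2=\|D\|^2+\alpha\|\Theta\|^2$. With $D_1=D\bar Z^*+\bar ZD^*$, the linearization of (A.7) is

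$$\dot D=\bar RD+H\bar Z,\qquad\dot\Theta=H,\qquad H=-\bar m\circ D_1-\mu\circ\Theta.$$

For each $0\le j\le k\le r$, consider pairs $(D,\Theta)$ supported on the blocks $\Pi_j(\cdot)\Pi_k$ and $\Pi_k(\cdot)\Pi_j$. These spaces are mutually orthogonal, and by (A.8) the linearization preserves each of them. On such a space,

$$\frac12\frac d{dt}|(D,\Theta)|^2\le\big(\|R_j\|_{\rm op}+\|R_k\|_{\rm op}+C\sqrt\alpha\big)|(D,\Theta)|^2.$$

Indeed, the terms $-\frac12\langle\bar m\circ D_1,D_1\rangle$ and $-\alpha\langle\mu\circ\Theta,\Theta\rangle$ are nonpositive, and the cross terms are at most $C\alpha\|D\|\|\Theta\|$.

By (A.9), the propagator of the linearization between any two times in $[0,T]$ has norm at most $\Gamma=\alpha^{-C}$. Only two residuals enter each space, which is why the exponent is independent of the rank and the spectrum.

While $|(D,\Theta)|\le1$, the nonlinear remainder is at most $C|(D,\Theta)|^2$. Let $e(t)=\sup_{[0,t]}|(D,\Theta)|$. Duhamel's formula gives $e\le\Gamma T(Ce^2+2\eta')$. If $\eta\le\alpha^C$ with $C$ large enough, continuity yields $e(T)\le4\Gamma T\eta'\le\alpha$.

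Finally, $\|\Psi''\|\le\|\Psi\|+\|\bar\Psi\|+\|\Theta\|\le CT/\rho$. By (A.11),

$$\|W-\bar Z\bar Z^*\|\le C\alpha+C\alpha^2T/\rho\le C\alpha^{9/10}.$$

Together with Step 1, this proves Theorem 1. ∎

### A.4 Proof of Theorem 2

Constants now depend on $d,\theta,\mathcal K$. Discard any zero coefficients of $q$. We verify the assumptions of Theorem 1 with a value of $\kappa$ depending only on $d$ and $\theta$. Let $\eta$ be the power of $\alpha$ that Theorem 1 requires for this $\kappa$.

Take $n=\lceil C_2(r+1)/\eta^2\rceil$, with $C_2$ large. Divide each coordinate range of $U$ and of $\mathcal X$ into $n$ nearly equal intervals. The cells of $U$ are the resulting boxes. The cells of $V$ are the intersections of $V$ with the boxes of $\mathcal X$. By enlarging the constant in the theorem, we may assume that $L$ exceeds any fixed power of $n/(\delta\alpha)$.

**Concentration.** Put $w=\mathbf 1_V/\rho-\mathbf 1_{\mathcal X}$, so that $|w|\le1/\rho\le L^{1/16}$. Fix $a:\mathcal X\to[-1,1]$. Hoeffding's inequality, applied on a net of frequencies of mesh $cL^{-2}$, gives

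$$\Pr\big[\|wa\|_{\mathcal F}>L^{-1/4}\big]\le CL^{2d}e^{-cL^{3/8}}.$$

With probability at least $1-1/L$, we therefore have $\|wa\|_{\mathcal F}\le L^{-1/4}$ for $a=1$, for $a=y$, and for every box indicator. Work on this event. In particular, each box $B$ of $\mathcal X$ has $|V\cap B|/(\rho|B|)\in[1/2,3/2]$.

**Coverage.** On a product of cells, set $\bar m=1$ if the sum of the two boxes meets $\mathcal X$, and $\bar m=0$ otherwise. Let $m_0(u,v)=\mathbf 1_{\mathcal X}(u+v)$. Then $m_0\le\bar m$. For each $v$, the two kernels differ on at most a fraction $C/n$ of the rows.

Let $v\in V$ and $v''\in V\cap[3L/8,5L/8]^d$. In each coordinate, the shifts that keep both points in the window form an interval containing $0$, with at least $3L/8$ elements. At least $3L/8$ of these have absolute value below $L/2$. Hence $\bar m^2(v,v'')\ge c$. Such points $v''$ have mass at least $c$, so $\bar m^4\ge c$ on $V\times V$. This is Assumption 3.1.

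The boxes meeting $\mathcal X-u$ cover $\mathcal X\cap(\mathcal X-u)$, so

$$\deg(u)\ge\frac13\prod_{i=1}^d\Big(1-\frac{|u_i|}L\Big).$$

The pattern is thus regular when $\theta>0$. In all cases $\Pr[\deg<\tau]\le C\tau^{1/d}$.

**Features.** Set $\sigma_k=|\hat q_k|$. For a conjugate pair of frequencies, expand $2\cos(\langle\omega,u+v\rangle+\psi)$ by the addition formula. Characters with $\omega=-\omega$ are already real. We obtain

$$q(u+v)=\sum_k\sigma_ka^0_k(u)a^0_k(v),$$

where the real vector $a^0=(a_k^0)_k$ is, on each of $U$ and $V$, a fixed unitary image of the vector of characters.

For $j\ne k$, the average of $e^{i\langle\omega_j-\omega_k,x\rangle}$ over a box has modulus at most $Cn/(\delta L)$. By concentration, the Gram matrix $G$ of $a^0$ on any cell therefore satisfies

$$\|G-I\|_{\rm op}\le\delta_1:=Cr\Big(\frac n{\delta L}+n^dL^{-1/4}\Big)\le\frac12.$$

On each cell put $a=G^{-1/2}a^0$, and let $w_k=\sqrt{\sigma_k}\,a_k$. These features satisfy Assumption 3.2. The map $\xi\mapsto\langle\xi,a-a^0\rangle$, from $\mathbb R^r$ to $L^2(U)$ or $L^2(V)$, has norm at most $\max\|I-G^{1/2}\|_{\rm op}\le\delta_1$. Since $\sum\sigma_k^2\le1$, the resulting matrix $M$ is within $C\delta_1$ of $q(u+v)$ in Hilbert–Schmidt norm.

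**Sampling and noise.** If $e$ is supported in $\mathcal X$, the matrix $e(u+v)$ is, after reflecting one index, a submatrix of convolution by $e$. Its operator norm in our normalization is thus at most

$$L^d\|e\|_{\mathcal F}/N\le C\|e\|_{\mathcal F}/\sqrt\rho.$$

Except on the row $u=0$,

$$m-m_0=w(u+v),\qquad m\circ Y-m_0\,q(u+v)=\big((y-q)\mathbf 1_{\mathcal X}+wy\big)(u+v).$$

The exceptional row contributes at most $\rho^{-1}|U|^{-1/2}$. Since $|q|\le\sqrt r$, both norms in Assumption 3.3 are at most

$$C\alpha^{-1}\big(\|y-q\|_{\mathcal F}+L^{-1/4}\big)+C\sqrt{(r+1)/n}+C\delta_1\le\eta.$$

**Test distribution.** For $x\in\mathbb Z^d\cap L\mathcal K$, the set $\mathcal X\cap(x-U)$ is a box with sides at least $cL$. It contains at least $c|V|$ training points. A pair $(u,v)$ determines $x=u+v$, so each pair has test probability at most $C/(|U||V|)$. Hence

$$\mathcal R_t(q)\le C\iint_{U\times V}(W_t-M)^2+C\delta_1^2.$$

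Theorem 1 gives (b) directly, and gives (a) with $\tau=1/\kappa$. ∎

### A.5 Proof of Theorem 3

Let $\omega_1,\omega_2,\dots$ be the atoms of $F$. By the spectral theorem, the component of $h(x)$ at $\omega_k$ is $\hat h_ke^{i\langle\omega_k,x\rangle}$, where $\hat h_k$ is an eigenfunction of the shifts. Its modulus is shift invariant, so ergodicity gives $|\hat h_k|^2=F(\{\omega_k\})$ almost surely. In particular $\sum_k|\hat h_k|^2\le1$.

Fix a small $\alpha$ and put $\xi=4^{-d}\alpha^{2C}$, with $C$ from Theorem 2. Let $q$ be the sum of the components with $|\hat h_k|>\xi$. It is real-valued and has a finite deterministic set of frequencies. The field $e=h-q$ is bounded, stationary and ergodic. Its spectral measure is $F$ with those atoms removed.

Average over shifts in $\{1,\dots,\ell\}^d$ and apply Cauchy–Schwarz. For fixed $\ell$, as $L\to\infty$,

$$\|e\|_{\mathcal F}^2\le\ell^{-2d}\sum_{j,j'\in\{1,\dots,\ell\}^d}\Big|L^{-d}\sum_{x\in\mathcal X}e(x+j)e(x+j')\Big|+o(1).$$

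By the ergodic theorem, the inner averages converge almost surely to $\gamma_e(j-j')$, where $\gamma_e(j)=\mathbb E[e(0)e(j)]$. By Wiener's lemma, the mean of $\gamma_e^2$ over large cubes tends to the sum of the squared masses of the atoms. That sum is $\sum_{|\hat h_k|\le\xi}|\hat h_k|^4\le\xi^2$. Letting $\ell\to\infty$ gives

$$\limsup_{L\to\infty}\|e\|_{\mathcal F}^2\le2^d\xi<\alpha^{2C}\quad\text{almost surely}.$$

The Hoeffding argument of A.4 shows that $\|y-h\|_{\mathcal F}\to0$ in probability. Theorem 2 therefore applies, conditionally on $(h,y)$, with probability tending to one. For small $\alpha$, the time $t=\log^{3/2}(1/\alpha)$ is allowed in both of its cases. For every $\tau\in(0,1]$ we get

$$\mathcal R_t(q)\le C\sum_{k}\min\Big\{|\hat h_k|^2,\frac{|\hat h_k|}{\tau\sqrt{\log(1/\alpha)}}\Big\}+C\tau^{1/d}+C\alpha^c.$$

The right side is deterministic. By dominated convergence, it tends to zero as $\alpha\to0$ and then $\tau\to0$.

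By the triangle inequality, $\mathcal R_t(h)^{1/2}$ differs from the root mean square of $e$ on $\mathbb Z^d\cap L\mathcal K$ by at most $\mathcal R_t(q)^{1/2}$. By the mean ergodic theorem, the mean square of $e$ on this box converges in probability to

$$F_{\rm cont}+\sum_{|\hat h_k|\le\xi}|\hat h_k|^2.$$

The last sum tends to zero with $\alpha$, which completes the proof. ∎
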